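# Learning Bayesian Networks with Hidden and Selection Variables: $O(N^4)$ Tests under Shortest-Walk Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Bell and Liu recover a Bayesian network on $N$ variables from $O(N^4)$ conditional mutual information tests, provided that every variable is observed and the model is monotone DAG-faithful. We keep their bound, weaken their assumption, and allow any number of hidden and selection variables. We assume exact tests, faithfulness to an ancestral graph, and a condition called *shortest-walk monotonicity*. It says that lengthening the shortest open walk between two nodes reduces their mutual information by a larger factor than conditioning on a non-ancestor does. Under these assumptions our algorithm finds the Markov equivalence class with fewer than $N^4$ tests, with no bound on degrees, cliques or separating sets. Every monotone DAG-faithful model satisfies the new condition. The old condition can hold only on forests, whereas the new one holds for suitable discrete and Gaussian models on every ancestral graph. On the same class of models, tests that report only independence or dependence are needed in exponential number.

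## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG). Dependency analysis algorithms reconstruct the graph from conditional independence (CI) tests, and their cost is usually measured by the number of tests. Cheng, Bell and Liu [Cheng *et al.*, 1998] proposed to use the numerical value of the conditional mutual information, instead of asking only whether it vanishes. Their main result is that $O(N^4)$ such *quantitative* tests suffice for monotone DAG-faithful models, in which the information between two nodes grows with the set of open paths.

That result and its successors leave three difficulties.

- **A narrow assumption.** Chickering and Meek [2006] showed that monotone DAG-faithfulness, as defined in [Cheng *et al.*, 2002], is possible only on very special graphs, on which $O(N^2)$ tests already suffice. The 1998 definition allows only forests (Section 4.1).
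- **Hidden variables.** The result requires every variable to be observed. Its authors name hidden variables as a subject for future work.
- **Exponential bounds.** The later bounds that cover hidden and selection variables are exponential in the degree or in a similar graph parameter [Claassen *et al.*, 2013; Akbari *et al.*, 2021; Meek and Sadeghi, 2026].

This paper addresses all three. We represent hidden and selection variables by ancestral graphs. We require monotonicity only up to an unknown factor, and only with respect to the shortest open walk under unknown edge lengths (Definition 2.6).

**Theorem.** *Let a distribution on $N$ observed variables be faithful to an ancestral graph $G$ and shortest-walk monotone. Given exact conditional mutual information tests, Algorithm C of Section 3 finds the Markov equivalence class of $G$. It uses fewer than $N^4$ tests and polynomially many other operations.*

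Section 4 shows that the theorem covers all monotone DAG-faithful models and applies to some models on every ancestral graph. It also shows that yes/no tests cannot achieve a polynomial bound on this class. To our knowledge, this is the first polynomial bound on the number of mutual information tests under an assumption that excludes no ancestral graph.

Section 2 gives the definitions. Section 3 presents the algorithm, its correctness proof and its complexity. Section 4 examines the assumption, Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Information Flow in Networks with Hidden Variables

### 2.1 Basic Concepts

Let $V$ be the set of $N$ observed variables. We write $C+Z$ for $C\cup\{Z\}$.

**Definition 2.1.** An **ancestral graph** [Richardson and Spirtes, 2002] has no loops and at most one edge between two nodes. An edge is directed ($X\to Y$), bidirected ($X\leftrightarrow Y$) or undirected ($X - Y$), so each of its ends is an **arrowhead** or a **tail**. Three conditions must hold:

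1. There is no directed cycle.
2. No directed path joins the two ends of a bidirected edge.
3. No arrowhead meets an end of an undirected edge.

Every DAG is an ancestral graph. Bidirected edges record hidden common causes, and undirected edges record selection.

**Definition 2.2.** For $W\subseteq V$, the set $\mathrm{An}(W)$ of **ancestors** consists of $W$, the nodes with a directed path into $W$, and all ends of undirected edges.

The last group is included because its members are ancestors of selection variables. We list arguments to denote unions, as in $\mathrm{An}(X,Y,C)$. Note that $\mathrm{An}(W,W')=\mathrm{An}(W)\cup\mathrm{An}(W')$ and $\mathrm{An}(\mathrm{An}(W))=\mathrm{An}(W)$.

**Definition 2.3.** A **walk** between distinct nodes $X$ and $Y$ is a sequence of consecutive edges from $X$ to $Y$. It may repeat edges and interior nodes, but $X$ and $Y$ occur only at its ends. An interior occurrence of a node is a **collider** if both adjoining edges have arrowheads there, and a **non-collider** otherwise.

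The walk is **open** given $C\subseteq V\setminus\{X,Y\}$ if all its colliders and none of its non-colliders are in $C$. If no walk is open, $C$ **separates** $X$ and $Y$. A pair that has a separating set is **separable**. Two graphs with the same separations are **Markov equivalent**.

This is the walk form of m-separation [Koster, 2002]. On DAGs it agrees with d-separation. A sequence of edges that revisits $X$ or $Y$ can be **trimmed** to a walk: stop at the first $Y$, and start at the last $X$ before it.

**Definition 2.4.** A walk between $X$ and $Y$ is **inducing** if every interior occurrence is a collider and lies in $\mathrm{An}(X,Y)$. In particular, a single edge is inducing.

We use three published facts.

- **F1** [Richardson and Spirtes, 2002]. For any DAG with hidden and selection variables, the d-separations among the observed variables, given the selection variables, are the separations of an ancestral graph. Conversely, every ancestral graph $G$ arises in this way from its *canonical DAG*. That DAG replaces each $X\leftrightarrow Y$ by $X\leftarrow H\to Y$ with $H$ hidden, and each $X-Y$ by $X\to S\leftarrow Y$ with $S$ a selection variable.
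- **F2** [Richardson and Spirtes, 2002]. A pair joined by an inducing path is not separable. The same holds for an inducing walk, since removing its cycles leaves an inducing path. Adding a bidirected edge between each inseparable non-adjacent pair gives a Markov equivalent *maximal* ancestral graph.
- **F3** [Zhang, 2008]. From the adjacencies of a maximal ancestral graph and one separating set for each non-adjacent pair, the complete FCI orientation rules compute, in polynomial time, the partial ancestral graph that represents its equivalence class. Any choice of separating sets will do, because the rules only ask about nodes that lie in all separating sets of a pair or in none.

**Lemma 2.1.**

*(i) An edge between $X$ and $Y$ has a tail at $X$ if and only if $X\in\mathrm{An}(Y)$.*

*(ii) If $K$ is the set of colliders of a walk between $X$ and $Y$, then every non-collider of the walk lies in $\mathrm{An}(X,Y,K)$.*

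*(iii) Let $\pi$ be an inducing walk between $X$ and $Y$. If $X\notin\mathrm{An}(Y)$, then $\pi$ has an arrowhead at $X$. If $X\in\mathrm{An}(Y)$, then $\pi$ is a single edge with a tail at $X$.*

Proof: (i) A tail at $X$ means $X\to Y$ or $X-Y$, and both give $X\in\mathrm{An}(Y)$. If there is an arrowhead at $X$, Definition 2.1 excludes an undirected edge at $X$ and a directed path from $X$ to $Y$.

(ii) Ends of undirected edges lie in every set $\mathrm{An}(W)$. Any other non-collider is the tail of a directed edge of the walk. Follow the walk along that edge. By condition 3 of Definition 2.1, it continues along directed edges until it reaches a collider or an end.

(iii) Suppose that $X\notin\mathrm{An}(Y)$ and the first edge has a tail at $X$. This edge is not undirected, so it is $X\to c$. Then $c\notin\mathrm{An}(X)$ by (i), and $c\notin\mathrm{An}(Y)$ because $X\notin\mathrm{An}(Y)$. This is impossible, as every node of $\pi$ lies in $\mathrm{An}(X,Y)$.

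Now suppose that $X\in\mathrm{An}(Y)$. If $\pi$ had interior nodes, the last one would lie in $\mathrm{An}(Y)$ and have an arrowhead on its edge to $Y$, contrary to (i). So $\pi$ is one edge, and (i) gives the tail. Q.E.D.

### 2.2 Shortest-Walk Monotonicity

A **test** returns the conditional mutual information $I(X;Y\mid C)$ for two nodes and a set $C$ of other nodes. A distribution is **faithful** to $G$ if $I(X;Y\mid C)=0$ exactly when $C$ separates $X$ and $Y$.

Following [Cheng *et al.*, 1998], we think of edges as noisy channels. We give each channel a length, and a long channel carries little information.

**Definition 2.5.** Edge lengths are **generic** if they are positive and linearly independent over the rationals. The length $|\omega|$ of a walk is the sum of its edge lengths, counted with repetition. We write $\lambda(X,Y\mid C)$ for the least length of a walk between $X$ and $Y$ that is open given $C$, and $\iota(X,Y)$ for the least length of an inducing walk. The minimum of an empty set is $\infty$.

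Almost every choice of positive lengths is generic. Under generic lengths, two walks of equal length use each edge equally often. Only finitely many walks lie below any given length, so the minima exist.

By Lemma 2.1(ii), a node $Z\notin\mathrm{An}(X,Y,C)$ lies on no walk that is open given $C$. Conditioning on it closes nothing, and so

$$\lambda(X,Y\mid C+Z)\le\lambda(X,Y\mid C)\qquad\text{if }Z\notin\mathrm{An}(X,Y,C).\tag{2.1}$$

**Definition 2.6.** A distribution faithful to $G$ is **shortest-walk monotone** if there are generic lengths and a number $\kappa\ge1$ such that, for all distinct $X,Y,Z$ and all $C\subseteq\mathrm{An}(X,Y,Z)\setminus\{X,Y,Z\}$:

- **(a)** if $Z\notin\mathrm{An}(X,Y,C)$, then $I(X;Y\mid C)\le\kappa\, I(X;Y\mid C+Z)$;
- **(b)** if $\lambda(X,Y\mid C+Z)>\lambda(X,Y\mid C)$, then $I(X;Y\mid C)>\kappa\, I(X;Y\mid C+Z)$.

Thus a non-ancestor may reduce the information, but only by a bounded factor. Nothing is required of an ancestor that closes a walk other than the shortest, or that closes the shortest walk while opening a still shorter one.

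**Assumptions.** Throughout Section 3 we assume the following.

1. The observed distribution is faithful to an ancestral graph $G$.
2. It is shortest-walk monotone.
3. The values $I(X;Y\mid C)$ are finite, and tests return them exactly.

The algorithm is given neither the lengths, nor $\kappa$, nor a node ordering.

## 3 An Algorithm for Learning with Hidden and Selection Variables

The algorithm collects **rules** $\{X,Y\}\Rightarrow Z$, each meant to assert that $Z\in\mathrm{An}(X,Y)$. Given a set $R$ of rules, a node set $F$ is **closed** if $X,Y\in F$ implies $Z\in F$ for each rule. Let $\mathrm{cl}(W)$ be the smallest closed set containing $W$.

A **candidate** is a triple $(X,Y;Z)$ with $X\ne Y$ and $Z\notin\mathrm{cl}(X,Y)$. The order of $X$ and $Y$ is ignored. Its **context** is

$$C=\mathrm{cl}(X,Y,Z)\setminus\{X,Y,Z\}.$$

The candidate is **tied** if $Z\in\mathrm{cl}(X,Y,Z')$ for some $Z'\in C$. If $I(X;Y\mid C)>0$, its **ratio** is

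$$I(X;Y\mid C)\,/\,I(X;Y\mid C+Z),$$

taken to be $\infty$ when the denominator is zero. If $I(X;Y\mid C)=0$, the candidate has no ratio.

### 3.1 The Three Phases of Algorithm C

Results are stored, so no test is performed twice. Whenever a test returns zero, its condition-set is recorded as a separating set for the pair.

**Phase I (Drafting)**

1. Set $R=\emptyset$. Compute $I(X;Y)$ and $I(X;Y\mid Z)$ for all distinct $X,Y,Z$.

**Phase II (Growing)**

2. For every pair, compute $I(X;Y\mid \mathrm{cl}(X,Y)\setminus\{X,Y\})$. For every candidate $(X,Y;Z)$ with context $C$, compute $I(X;Y\mid C)$ and $I(X;Y\mid C+Z)$.
3. If some candidate is tied, select it. Otherwise, if some candidate has a ratio, select a candidate with the largest ratio. Otherwise go to Phase III.
4. Add the rule $\{X,Y\}\Rightarrow Z$ for the selected candidate $(X,Y;Z)$, and return to step 2.

**Phase III (Thinning and orienting)**

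5. Start from the complete graph, and delete each edge whose ends have a recorded separating set.
6. Apply the orientation rules of F3.

**Example.** Take the edges $X\to Z$, $T\to Z$, $T\to Y$, $X\to W$ and $W\leftrightarrow Y$, each of length about 1, and $Z\to Y$, of length about 5. The only set that separates $X$ and $Y$ is $\{Z,T\}$.

With the empty condition-set, the shortest open walk is $X\to Z\to Y$, of length about 6. Conditioning on $T$ leaves it open. Conditioning on $Z$ or $W$ opens a shorter walk. So no single node lengthens the connection, and Definition 2.6 gives a greedy search on this pair no guarantee of progress.

The adjacent pair $Z,Y$ supplies what is missing. Conditioning on $T$ raises its value of $\lambda$ from about 2 to about 5, which supports the rule $\{Z,Y\}\Rightarrow T$. With this rule, the candidate $(X,Y;Z)$ has context $\{T\}$, and its second test finds the separating set. Proposition 3.1 shows that help of this kind is always available.

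### 3.2 Correctness Proofs

Call $R$ **sound** if $Z\in\mathrm{An}(X,Y)$ for each of its rules. In that case every set $\mathrm{An}(W)$ is closed, and hence

$$\mathrm{cl}(W)\subseteq\mathrm{An}(W).\tag{3.1}$$

Call a candidate $(X,Y;Z)$ with context $C$ **lengthening** if $\lambda(X,Y\mid C+Z)>\lambda(X,Y\mid C)$.

**Lemma 3.1.** *Suppose that $R$ is sound and some candidate is tied or lengthening. Then step 3 selects a candidate, and $R$ is still sound after step 4.*

Proof: By (3.1), Definition 2.6 applies to every candidate with its context. We first show that a candidate $(X,Y;Z)$ is selected and that $Z\in\mathrm{An}(X,Y,C)$, where $C$ is its context.

For a tied candidate this follows from (3.1). If no candidate is tied, there is a lengthening one, whose ratio exceeds $\kappa$ by (b). The selected candidate then also has a ratio above $\kappa$, and (a) gives $Z\in\mathrm{An}(X,Y,C)$.

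Suppose that $Z\notin\mathrm{An}(X,Y)$. Then there is a directed path from $Z$ to some $Z'\in C$, and so $Z'\notin\mathrm{An}(X,Y)$. But $Z'\in\mathrm{An}(X,Y,Z)$ by (3.1), so there is also a directed path from $Z'$ to $Z$. Since $Z'\neq Z$, this gives a directed cycle, which is impossible. Q.E.D.

**Proposition 3.1.** *Suppose that $R$ is sound and no candidate is tied or lengthening. Then every separable pair $X,Y$ is separated by $\mathrm{cl}(X,Y)\setminus\{X,Y\}$.*

Proof: Call a walk $\omega$ between any two nodes $X,Y$ **deficient** if:

- its colliders lie in $\mathrm{An}(X,Y)$;
- $|\omega|<\iota(X,Y)$;
- some closed set, called a *witness*, contains its ends and its colliders but none of its non-colliders.

A separable pair has $\iota(X,Y)=\infty$ by F2. By (3.1), a walk between such a pair that is open given $\mathrm{cl}(X,Y)\setminus\{X,Y\}$ is deficient. It is therefore enough to show that no deficient walk exists.

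Suppose that one does. Let $\omega$ be a shortest deficient walk over all pairs of ends. Let its ends be $X,Y$, let its length be $L$, and let $F$ be a witness.

No node is a collider of $\omega$ twice, since cutting out the part between the two occurrences would leave a shorter deficient walk. Let $c_1,\dots,c_m$ be the colliders in order, and put $c_0=X$ and $c_{m+1}=Y$. These nodes lie in $F$, so each occurs exactly once on $\omega$.

Write $\omega[i,j]$ for the part from $c_i$ to $c_j$. A proper part is shorter than $L$ and has $F$ as a witness, but it is not deficient. Hence, for $i<j$ with $(i,j)\ne(0,m+1)$,

$$c_{i+1},\dots,c_{j-1}\in\mathrm{An}(c_i,c_j)\quad\Longrightarrow\quad\iota(c_i,c_j)\le|\omega[i,j]|.\tag{3.2}$$

*Step 1. There is a $t\in\{0,\dots,m\}$ such that $c_1,\dots,c_t\in\mathrm{An}(X)$ and $c_{t+1},\dots,c_m\in\mathrm{An}(Y)$.*

Every collider lies in $\mathrm{An}(X)\cup\mathrm{An}(Y)$. So if the claim fails, some collider $p\notin\mathrm{An}(X)$ precedes some collider $q\notin\mathrm{An}(Y)$.

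Start with the list $c_0,\dots,c_{m+1}$. As long as some interior entry $c$, with current neighbors $a$ and $b$, lies in $\mathrm{An}(a,b)$, delete it. For such an entry, $\mathrm{An}(a,c)$ and $\mathrm{An}(c,b)$ are contained in $\mathrm{An}(a,b)$. Therefore the deleted nodes between two consecutive entries are always ancestors of that pair.

The list also always retains interior entries $p$ before $q$ with $p\notin\mathrm{An}(X)$ and $q\notin\mathrm{An}(Y)$. To see this, suppose that $p$ is deleted. Then $p\in\mathrm{An}(a)$ for one of its neighbors $a$, so $a\notin\mathrm{An}(X)$. Thus $a\ne X$. Also $a\neq q$, because $q\in\mathrm{An}(X)$. So $a$ is an interior entry before $q$ and can replace $p$. The deletion of $q$ is symmetric.

When the process stops, the list therefore still has interior entries. By (3.2), the part of $\omega$ between each two consecutive entries can be replaced by an inducing walk that is no longer. No interior entry is an ancestor of either neighbor, so these walks have arrowheads at the interior entries by Lemma 2.1(iii). In their concatenation, every interior occurrence is a collider in $\mathrm{An}(X,Y)$. Trimming gives an inducing walk between $X$ and $Y$ of length at most $L$. This contradicts $L<\iota(X,Y)$.

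*Step 2. Every collider of $\omega$ lies in $F_0=\mathrm{cl}(X,Y)$.*

Let $i$ be the largest index in $\{1,\dots,t\}$ with $c_i\notin F_0$, or $0$ if there is none. Let $j$ be the smallest index in $\{t+1,\dots,m\}$ with $c_j\notin F_0$, or $m+1$ if there is none.

Suppose that $i>0$. By Step 1 and (3.2), some inducing walk between $X$ and $c_i$ is no longer than $\omega[0,i]$. Since $c_i\in\mathrm{An}(X)$, Lemma 2.1(iii) shows that it is a single edge with a tail at $c_i$. The walk $\omega[0,i]$ has an arrowhead at $c_i$, so it differs from this edge. By genericity the edge is strictly shorter. Replace $\omega[0,i]$ by it. If $j\le m$, replace $\omega[j,m+1]$ in the same way by a shorter edge with a tail at $c_j$.

The colliders of the resulting walk are $c_{i+1},\dots,c_{j-1}$, and they lie in $F_0$. Each of its non-colliders is either a non-collider of $\omega$, and so outside $F\supseteq F_0$, or one of $c_i,c_j$, chosen outside $F_0$. If any replacement was made, we have a deficient walk shorter than $L$ with witness $F_0$. Hence $i=0$ and $j=m+1$, as claimed.

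*Step 3. Some candidate is lengthening.*

Since $L<\iota(X,Y)$, the walk $\omega$ is not inducing, so it has a non-collider. Among its non-colliders, choose $Z$ so that $F_1=\mathrm{cl}(X,Y,Z)$ is minimal under inclusion. As $Z\notin F_0$, the triple $(X,Y;Z)$ is a candidate. Let $C$ be its context.

No non-collider $Z'$ of $\omega$ lies in $C$. Otherwise $\mathrm{cl}(X,Y,Z')\subseteq F_1$, equality would hold by minimality, and the candidate would be tied. By Step 2, all colliders of $\omega$ lie in $C$. So $\omega$ is open given $C$, and $\lambda(X,Y\mid C)\le L$.

Suppose that a walk $\omega'$ between $X$ and $Y$, of length at most $L$, is open given $C+Z$. By Lemma 2.1(ii), $Z\in\mathrm{An}(X,Y)$. Hence $F_1\subseteq\mathrm{An}(X,Y)$ by (3.1), and $\omega'$ is deficient with witness $F_1$. Its length is then exactly $L$, so it uses the same edges as $\omega$. One of these edges has a tail at $Z$. Thus $Z$ occurs on $\omega'$ as a non-collider, and $\omega'$ is not open given $C+Z$ after all.

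Therefore $\lambda(X,Y\mid C+Z)>L\ge\lambda(X,Y\mid C)$. The candidate is lengthening, contrary to the hypothesis. Q.E.D.

**Proposition 3.2.** *Algorithm C terminates and returns the partial ancestral graph of the Markov equivalence class of $G$.*

Proof: Each execution of step 4 adds a new rule, and there are fewer than $N^3$ possible rules. So the algorithm terminates.

The empty set of rules is sound. By Lemma 3.1, Phase II continues and $R$ stays sound for as long as a tied or lengthening candidate exists. Hence step 2 is executed at some time when $R$ is sound and no such candidate exists. By Proposition 3.1, every separable pair has a recorded separating set after that execution.

The algorithm need not recognize this moment, and it may go on to add unsound rules. This does no harm. A set is recorded only when its test returns zero, so by faithfulness every recorded set separates its pair. Step 5 therefore keeps exactly the inseparable pairs, and F2 and F3 complete the proof. Q.E.D.

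If $G$ is a DAG, the output gives in particular its edges and all its V-structures $X\to Z\leftarrow Y$ with $X,Y$ non-adjacent.

### 3.3 Complexity Analysis

Rules are never removed, so closures only grow. The closure of a pair takes at most $N-1$ values during the run, and each value costs one test. The closure of a triple takes at most $N-2$ values. Each value costs two tests for each of the $\binom N2(N-2)$ triples $(X,Y;Z)$. The tests of Phase I are among those counted. The total is at most

$$\binom N2(N-1)+2\binom N2(N-2)^2<N^4 .$$

There are at most $N^3$ rounds, and each computes $O(N^3)$ closures under fewer than $N^3$ rules. So the remaining work is polynomial. Together with Proposition 3.2, this proves the Theorem.

### 3.4 Discussion

As in [Cheng *et al.*, 1998], the bound counts tests and assumes that they are reliable. A condition-set can contain up to $N-2$ nodes, so the Theorem gives no polynomial bound on the sample size or on the cost of one test.

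Whether or not Definition 2.6 holds, faithfulness alone ensures that step 5 never deletes a true edge. It also ensures that Phase I finds every separating set with at most one node.

## 4 The Scope of the Assumption

### 4.1 Monotone DAG-Faithful Models

In this subsection $G$ is a DAG. A *path* repeats no node. It is open given $C$ if its non-colliders are outside $C$ and its colliders are in $\mathrm{An}(C)$.

Definition 4.1 of [Cheng *et al.*, 1998], as it is used in their proofs, reads as follows. A faithful model is **monotone DAG-faithful** if the following holds for every pair $X,Y$ joined by at least two paths, and all condition-sets $C,C'$ whose sets of open paths are nested: $I(X;Y\mid C')>I(X;Y\mid C)$ exactly when some path is open given $C'$ but not given $C$.

Chickering and Meek [2006] discovered that an assumption of this kind severely restricts the graph. The next lemma is the corresponding statement for the 1998 definition.

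**Lemma 4.1.** *The graph of a monotone DAG-faithful model is a forest when directions are ignored.*

Proof: Suppose that there is a cycle. Let $Z$ be its last node in a topological order, and let $X,Y$ be the neighbors of $Z$ on the cycle. Both are parents of $Z$. Each of the pairs $X,Y$ and $X,Z$ is joined by at least two paths. Put $C=\mathrm{An}(Z)\setminus\{X,Y,Z\}$.

A path between $X$ and $Y$ that is open given $C$ lies in $\mathrm{An}(Z)\setminus\{Z\}$, so it stays open given $C+Z$. The path $X\to Z\leftarrow Y$ is open given $C+Z$ but not given $C$. Hence

$$I(X;Y\mid C+Z)>I(X;Y\mid C).$$

A path from $X$ to $Z$ that is open given $C+Y$ lies in $\mathrm{An}(Z)$, so it reaches $Z$ from a parent. That parent must be $X$, since any other would be a non-collider in $C+Y$. So the path is the edge $X\to Z$, which is also open given $C$. Hence

$$I(X;Z\mid C+Y)\le I(X;Z\mid C).$$

These two inequalities contradict the chain rule,

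$$I(X;Y\mid C)+I(X;Z\mid C+Y)=I(X;Z\mid C)+I(X;Y\mid C+Z).$$

Q.E.D.

**Proposition 4.1.** *Every discrete model faithful to a DAG whose underlying graph is a forest is shortest-walk monotone. In particular, every monotone DAG-faithful model of [Cheng et al., 1998] is.*

Proof: Choose any generic lengths. Let $\kappa\geq 1$ be at least the ratio of any two positive test values. Condition (a) follows from (2.1) and faithfulness.

For (b), suppose that $X$ and $Y$ are not separated by $C$, and let $\pi$ be the unique path between them. Let $d(c,C)$ be the least length of a directed path from $c$ into $C$, with $d(c,C)=0$ for $c\in C$. We claim that

$$\lambda(X,Y\mid C)=|\pi|+2\sum_{c\text{ a collider of }\pi}d(c,C).\tag{4.1}$$

The path $\pi$ is open. Following it, with a shortest detour into $C$ and back at each collider, gives an open walk of the stated length.

Conversely, every open walk traverses all edges of $\pi$, and it first reaches each collider $c$ of $\pi$ through an arrowhead. If $c\notin C$, the walk must then leave $\pi$ along directed edges until it meets $C$. Since the graph is a forest, it must later return over the same edges. The detours for different colliders lie in disjoint branches. This proves (4.1).

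The right side of (4.1) cannot increase when $C$ grows. So $\lambda(X,Y\mid C+Z)>\lambda(X,Y\mid C)$ is possible only when $C+Z$ separates the pair and $C$ does not. Then $I(X;Y\mid C)>0=I(X;Y\mid C+Z)$, which gives (b). Q.E.D.

### 4.2 Models on Every Ancestral Graph

**Proposition 4.2.** *Let $G$ be any ancestral graph, with any generic lengths. Give each directed edge of $G$ the same length in the canonical DAG, and divide the length of every other edge equally between its two arcs.*

*(i) Consider the linear Gaussian model on the canonical DAG with independent standard noises, conditioned on the selection variables being zero. Let an arc $e$ of length $\ell_e$ have coefficient $\beta_e\varepsilon^{\ell_e}$, where the $\beta_e$ are fixed nonzero numbers. For all sufficiently small $\varepsilon>0$, the observed distribution is faithful to $G$ and shortest-walk monotone.*

*(ii) There are finite alphabets and probability tables on the canonical DAG for which the observed distribution is faithful to $G$ and shortest-walk monotone. This remains true after any sufficiently small change of the tables.*

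Proof: In each case we find constants $a_1,a_2>0$ and a scale $s(\varepsilon)>0$ such that, for small $\varepsilon$ and all $X,Y,C$,

$$a_1\,s(\varepsilon)\,\varepsilon^{2\lambda(X,Y\mid C)}\le I(X;Y\mid C)\le a_2\,s(\varepsilon)\,\varepsilon^{2\lambda(X,Y\mid C)},\tag{4.2}$$

where $\varepsilon^\infty=0$. This gives faithfulness. With $\kappa=2a_2/a_1$, condition (a) follows from (2.1), and it is strict whenever its left side is positive. In each of the finitely many instances of (b), the ratio is infinite or tends to infinity as $\varepsilon\to0$. So it suffices to prove (4.2).

(i) We use a path expansion of the kind introduced by Wright [1934]. Let $B_{vu}$ be the coefficient of the arc $u\to v$. Let $K$ consist of $C$ and the selection variables, and let $U$ contain all other nodes of the canonical DAG. The precision matrix of $U$ given $K$ is $T^{-1}+J$, where

$$T=(\mathrm{Id}-B_{UU})^{-1}(\mathrm{Id}-B_{UU})^{-\top},\qquad J=B_{KU}^{\top}B_{KU}.$$

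For small $\varepsilon$, the conditional covariance matrix is therefore $\sum_{r\ge0}(-1)^r\,T(JT)^r$.

An entry of $T$ sums the products of coefficients over the collider-free edge sequences in $U$. An entry of $J$ does the same over steps $u\to k\leftarrow u'$ with $k\in K$. So the conditional covariance of $X$ and $Y$ is a sum over the edge sequences from $X$ to $Y$ that are open given $K$. Each contributes the product of its coefficients, multiplied by $-1$ for each collider.

A sequence that revisits $X$ or $Y$ can be trimmed. A detour $v\leftarrow H\to v$ or $v\to S\leftarrow v$ through a hidden or selection node can be deleted. Both operations shorten the sequence and keep it open. The shortest sequences thus correspond exactly to the shortest open walks of $G$, and the sum is empty if $\lambda=\lambda(X,Y\mid C)$ is infinite.

By genericity, all shortest sequences use the same arcs equally often. They also have equally many colliders, namely half the number of arrowheads at nodes of $K$. Their terms are therefore equal and cannot cancel. The other terms sum to $o(\varepsilon^\lambda)$, since arc lengths are positive and the number of sequences grows at most exponentially with the number of arcs.

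The conditional variances tend to 1. So the partial correlation $\rho$ satisfies $|\rho|=\Theta(\varepsilon^\lambda)$, and $I=-\frac12\log(1-\rho^2)$ satisfies (4.2) with $s=1$.

(ii) For each $X,Y,C$ with finite $\lambda(X,Y\mid C)$, choose one shortest open walk. Let $\Omega$ be the finite set of chosen walks.

For $\omega\in\Omega$, build a *component* as follows. Cut $\omega$ at its colliders into sections, and give each section an independent fair bit. Each end or non-collider position holds the bit of its section. Each collider position holds the sum modulo 2 of the bits of its two sections. A node of $G$ holds the bits at all of its positions.

The canonical DAG can generate this component. The directed edges of a section all point away from one position, one bidirected edge, or one run of undirected edges. In the first two cases, draw the bit at that position or at the hidden variable. In the third case, draw an independent bit at each position of the run, and let the selection variables accept only equal bits. Then copy the bit along the directed edges.

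Regarded as variables attached to positions, the bits obey the Markov property of the path-shaped graph formed by the positions of $\omega$. So the component contributes to $I(X;Y\mid C)$ only if some part of $\omega$ is a walk between $X$ and $Y$ that is open given $C$. This requires $|\omega|\ge\lambda(X,Y\mid C)$.

If $\omega$ is the walk chosen for $X,Y,C$, the component contributes exactly one bit. Indeed, the positions held by nodes of $C$ are exactly the colliders. Given their values, the bit of $X$ is uniform and determines the bit of $Y$.

Let $\Lambda$ bound the lengths of the walks in $\Omega$. Take $\lceil\varepsilon^{2(|\omega|-\Lambda)}\rceil$ independent copies of the component of each $\omega$. Conditional mutual information adds over independent components, so (4.2) holds with $s=\varepsilon^{-2\Lambda}$.

Finally, fix a small $\varepsilon$ and perturb the tables. The zero test values stay zero by F1. The other values vary continuously, because the selection event has positive probability. So they stay positive, and the finitely many strict inequalities persist. Q.E.D.

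These examples show that the assumption excludes no graph. They do not show that it is typical of real data. The Gaussian couplings may have to be very weak, and the discrete alphabets may be very large.

### 4.3 Qualitative Tests Do Not Suffice

A *qualitative* test reports only whether $I(X;Y\mid C)=0$. Exponential lower bounds for such tests on ancestral graphs are known [Akbari *et al.*, 2021]. Our assumption does not remove this obstacle, even on sparse graphs.

**Proposition 4.3.** *A deterministic algorithm that uses only qualitative tests, and finds the equivalence class of every shortest-walk monotone model on $N\ge3$ nodes, needs at least $2^{N-2}-1$ tests in the worst case. This holds even if a node ordering is given.*

Proof: Take nodes $X,Z_1,\dots,Z_{N-2},Y$, in this order. For each subset $T$ of the $Z_i$, let $G_T$ have all edges $X\to Z_i$, the edges $Z_i\to Y$ for $Z_i\in T$, and the edges $Z_i\leftrightarrow Y$ for $Z_i\notin T$. Each $G_T$ is ancestral, and it carries a shortest-walk monotone model by Proposition 4.2.

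Adjacent nodes are never separated. The nodes $Z_i$ and $Z_j$ are separated by $C$ exactly when $X\in C$ and $Y\notin C$, whatever $T$ is. The nodes $X$ and $Y$ are separated by $C$ exactly when $C=T$.

So the graphs $G_T$ are pairwise inequivalent, and only tests of the pair $X,Y$ distinguish them. Each answer "dependent" for this pair excludes at most one of the $2^{N-2}$ graphs. Q.E.D.

## 5 Related Work

### 5.1 Methods Based on Quantitative Tests

**The three-phase algorithm** [Cheng *et al.*, 1998; 2002]. The channel picture and the idea of comparing test values to avoid exponential search come from this work. Its models are forests by Lemma 4.1, and faithful forests can be learned with $O(N^2)$ tests [Rebane and Pearl, 1987]. Chickering and Meek [2006] obtain $O(N^2)$ under the 2002 definition. Algorithm C is not faster on those small classes. The improvement is that the bound $N^4$ now holds on a class that reaches every ancestral graph.

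**3off2 and MIIC** [Affeldt and Isambert, 2015; Verny *et al.*, 2017]. These methods build a condition-set for each pair greedily from three-variable information terms, and MIIC allows hidden variables. Step 3 of Algorithm C is similar in spirit. It differs in comparing ratios across all pairs and in testing each node together with its closure.

**Entropy orderings** [Gao and Aragam, 2021]. This work learns fully observed DAGs from polynomially many information quantities, without faithfulness. It assumes that conditional entropies reveal the layers of the DAG.

### 5.2 Methods Based on Qualitative Tests

**Fully observed DAGs.** Mokhtarian *et al.* [2021] use $O(N^2+N\Delta^22^\Delta)$ tests for in-degree $\Delta$. Mokhtarian *et al.* [2022] give polynomial bounds for bounded clique number and for diamond-free graphs. Shiragur *et al.* [2024] learn a coarsened graph with $O(N^5)$ tests. Franquesa Monés *et al.* [2026] learn the equivalence class with $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph.

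**Hidden and selection variables.** FCI+ [Claassen *et al.*, 2013] uses $O(N^{2(k+2)})$ tests for maximum degree $k$. The bound of Akbari *et al.* [2021] is exponential in a generalized in-degree. The bound of Meek and Sadeghi [2026] is exponential in a bound on the size of separating sets.

These results need only faithfulness, so our theorem does not subsume them. By Proposition 4.3, however, no deterministic method based on such tests is polynomial on our whole class.

Two ideas in Algorithm C are adapted from this line of work. The first is that a node whose addition creates an independence must be an ancestor [Claassen and Heskes, 2011]. Lemma 3.1 is a quantitative version of it. The second is the *hierarchy* of FCI+, which closes a node set under the separating sets of its pairs. Our closure also draws on inseparable pairs. Proposition 3.1 shows that one added node at a time is then enough, whereas FCI+ enumerates subsets of neighbors.

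## 6 Conclusions and Future Work

### 6.1 Concluding Remarks

For faithful, shortest-walk monotone models, fewer than $N^4$ exact mutual information tests determine the Markov equivalence class, even with hidden and selection variables. This extends the main result of Cheng, Bell and Liu from a class of fully observed forests to a class with members on every ancestral graph. The central step is Proposition 3.1. While the rules are sound and some separable pair is not separated by its closure, some triple reveals a further ancestor.

### 6.2 Future Work

1. We have not shown that the exponent 4 is optimal for this class.
2. Definition 2.6 measures lengths in the ancestral graph, and Proposition 4.2 treats its canonical DAG. We do not know whether weakly coupled models on every other DAG with hidden variables can be learned with polynomially many tests.
3. A useful finite-sample version would need control of both the condition-set sizes and the smallest positive test values.
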